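# Learning a Treatment Rule Is as Hard as Estimating the Rewards, in Every Outcome Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct methods for individualized treatment rules rest on the premise that choosing the best treatment is easier than estimating the rewards. We determine how much easier it can be when the covariate distribution is known and the outcome model is arbitrary. No convexity, symmetry, smoothness or entropy condition is imposed. If some procedure attains regret $\epsilon$ with $n$ patients, then the reward function can be estimated with $L_1$ error arbitrarily close to $2\epsilon$ from $O\{n\log(1/\epsilon)\}$ patients. Both the constant 2 and the logarithm are best possible. The result also transfers bounds that vary over the model, and it extends to convex losses and to procedures that capture only a fixed fraction of the attainable benefit. For $k$ treatments whose effects are modeled jointly, a factor $O\{\log(1/\epsilon)+k\log\log(1/\epsilon)\}$ in sample size suffices, and this is optimal up to the iterated logarithm.

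## 1. Introduction

Methods for estimating an individualized treatment rule (ITR) fall into two groups. Regression methods estimate the reward of each treatment and recommend the largest (Qian and Murphy, 2011). Direct methods, such as outcome weighted learning (Zhao et al., 2012), aim at the rule itself. In classification, the same division separates soft classifiers, which estimate probabilities, from hard classifiers, which estimate only the boundary (Liu et al., 2011).

Zhang et al. (2020) developed soft and hard outcome weighted learning for multiple treatments. Their soft losses estimate reward ratios, whereas the hard limit does not. In Section A2 of their supplement, they argue from simulations that hard learning can do better when the ratios are difficult to fit. This raises a question that does not depend on the choice of loss. Is there a model for the rewards, however irregular, in which a good rule can be learned from far fewer patients than the rewards can?

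Earlier answers concern particular models. Devroye et al. (1996, Section 6.7) showed that, for a fixed distribution, the excess risk of a consistent plug-in classifier vanishes faster than its $L_2$ error. In contrast, Yang (1999), the closest earlier work, proved that the two minimax rates agree under a sufficient condition satisfied by Besov, Lipschitz and bounded variation classes. See also Audibert and Tsybakov (2007) and Koch et al. (2026) for Hölder classes, and Yata (2023) for a single decision in a convex Gaussian model. Casacuberta and Hardt (2026) gave conditions under which allocation with a budget is easier than estimation.

Some general reductions are also available. Donoho and Liu (1991) turned tests into estimators of a scalar functional. Langford and Zadrozny (2005) and Wang et al. (2008) recovered probabilities from hard classifiers. That approach needs a classifier at every threshold, and it turns regret $\epsilon$ into error of order $\epsilon^{1/2}$. To our knowledge, the literature contains no reduction that preserves the order of the error in an arbitrary model.

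In this paper, we give such a reduction and show that it is sharp. It covers sparse models, shape constraints, trees and neural networks, and it applies to quantiles as well as means. Section 2 introduces the setting. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Section 5.

## 2. Soft and Hard Learning Problems

Let the covariate $X$ have distribution $\mu$ on $\mathcal X$, and write $\|\cdot\|_1$ for the norm of $L_1(\mu)$. An outcome model is an arbitrary set $\Theta$. Each $\theta\in\Theta$ specifies the conditional law of an outcome $Y$ given a design variable $Z$, and a measurable reward function $f_\theta:\mathcal X\to[0,1]$.

In the leading case, $Z=X$, $Y$ is the reward $R$ under one treatment, and $f_\theta(x)=E_\theta(R\mid X=x)$. We do not use this relation, so $f_\theta$ may also be a conditional quantile or a survival probability. We impose two conditions.

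**Condition 1 (C1).** The distribution $\mu$ and the distribution of $Z$ are known and do not depend on $\theta$.

C1 matters for the estimator that we construct. The hard procedure need not use this knowledge. We show in Section 3.4 that C1 cannot be dropped.

**Condition 2 (C2).** The conditional laws of $Y$ given $Z$ have densities, jointly measurable in $(y,z)$, with respect to one $\sigma$-finite measure.

C2 is used only to apply a minimax theorem. It holds automatically for binary rewards.

A *sample* of size $N$ from $\theta$ consists of $N$ independent copies of $(Z,Y)$. Soft learning is the problem of estimating $f_\theta$ from a sample.

Now let treatment 1 follow $\theta$ and treatment 2 follow $\theta'$. A *paired sample* of size $n$ consists of $n$ independent copies of $(Z,Y,Y')$, where $Y$ and $Y'$ are drawn from $\theta$ and $\theta'$ independently given $Z$. A *hard procedure* maps a paired sample, possibly with randomization, to a rule $\hat d:\mathcal X\to\{1,2\}$. Put $\Delta=f_\theta-f_{\theta'}$, and define the shortfall and the regret by

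$$
L(x)=|\Delta(x)|\,I\{\hat d(x)\text{ is the worse treatment at }x\},\qquad
\mathrm{Reg}(\theta,\theta')=E\int L\,d\mu .
$$

When $Z=X$, a paired sample shows an outcome under both treatments for every patient. Any trial with $n$ patients, including one with adaptive assignment, can be simulated from it. Hence our results apply to procedures based on any such trial.

## 3. Statistical Learning Theory

In this section, we first give the main theorem in Section 3.1. Section 3.2 treats other losses and weak procedures, and Section 3.3 treats jointly modeled treatments. Lower bounds are given in Section 3.4.

### 3.1 From Regret to Estimation Error

It is well known that estimation error controls regret. If we recommend the treatment with the larger estimated reward, then

$$
L\le|\hat f-f_\theta|+|\hat f'-f_{\theta'}|. \tag{3.1}
$$

Our main theorem is a converse to (3.1).

**Theorem 1.** *Suppose Conditions C1–C2 hold, and let $r:\Theta\to[0,\infty)$ be any function. Suppose a hard procedure based on a paired sample of size $n$ satisfies*

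$$
\mathrm{Reg}(\theta,\theta')\le\{r(\theta)+r(\theta')\}/2\quad\text{for all }\theta,\theta'\in\Theta .
$$

*Then for every integer $T\ge1$ and every $\delta\in(0,1)$, there is an estimator $\hat f$, based on a sample of size $Tn$, such that*

$$
E_\theta\|\hat f-f_\theta\|_1\le\frac{2r(\theta)}{1-\delta}+\frac12e^{-T\delta^2/4}\quad\text{for all }\theta\in\Theta .
$$

The conclusion holds at each $\theta$. For example, $r(\theta)$ may depend on the unknown sparsity or smoothness of $f_\theta$. An adaptive regret bound of this form therefore yields an adaptive estimation bound. By (3.1), regression on each treatment separately then recovers the regret bound, up to a constant and an exponentially small term.

Taking $r$ constant gives a minimax statement. Let $Z=X$, and let $S_N$ be the minimax $L_1$ risk for $f_\theta$ from a sample of size $N$. Let $H_{n,k}$ be the minimax regret over all trials with $n$ patients and $k$ treatments, where each treatment follows an arbitrary member of $\Theta$.

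**Corollary 1.** *Under C1–C2, for all $k\ge2$ and $T\ge1$,*

$$
S_{Tn}\le4H_{n,k}+e^{-T/16}\qquad\text{and}\qquad H_{kn,k}\le kS_n .
$$

Thus, for fixed $k$, separate regression is minimax in every outcome model, up to a constant factor in regret and a logarithmic factor in sample size.

We next turn to the reward ratios of Zhang et al. (2020). Consider two equally randomized treatments with rewards in $[0,1]$, and write $R(x,j)=E(R\mid X=x,A=j)$. For a class of functions $\mathcal L$ and $b\in(0,1)$, let $\mathcal P(\mathcal L,b)$ contain all reward distributions with $R(x,j)\ge b$ and $\log\{R(\cdot,1)/R(\cdot,2)\}\in\mathcal L$. The main effect is otherwise unrestricted.

**Corollary 2.** *Let $\mu$ be known. Suppose some procedure has regret at most $\epsilon$ over $\mathcal P(\mathcal L-\mathcal L,b^2/2)$ with $n$ patients. Then, over $\mathcal P(\mathcal L,b)$, the log ratio can be estimated from $Tn$ patients with expected $L_1$ error at most $8\epsilon/b^2+\log(1/b)e^{-T/16}$.*

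If $\mathcal L$ is a norm ball, then $\mathcal L-\mathcal L$ is the ball of twice the radius. If $\mathcal L$ consists of $s$-sparse linear functions, their differences are $2s$-sparse. In such models, ratios that are difficult to estimate make the rule difficult to learn, for every method.

Theorem 1 also quantifies the advice of Vapnik (1998) to classify without estimating densities. Take $Z$ constant, and let $Y$ have density $Bf_\theta$ with respect to $\mu$. Suppose any two densities in the model, with equal class probabilities, can be classified with excess risk $\epsilon$ from $n$ observations of each. Then each density can be estimated from $Tn$ observations with $L_1$ error at most $8\epsilon+Be^{-T/16}$.

### 3.2 Convex Losses and Weak Procedures

Regret treats many small mistakes like a few large ones. Fast rates, in contrast, usually arise because mistakes are confined to patients with small effects (Audibert and Tsybakov, 2007). The next theorem shows that guarantees of this kind also transfer.

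**Theorem 2.** *Suppose Conditions C1–C2 hold. Let $\phi:[0,1]\to[0,\infty)$ be continuous and convex with $\phi(0)=0$. Suppose a hard procedure based on a paired sample of size $n$ satisfies $E\int\phi(L)\,d\mu\le\{r(\theta)+r(\theta')\}/2$ for all $\theta,\theta'$. Then for every $T\ge1$, some estimator based on a sample of size $Tn$ satisfies*

$$
E_\theta\int\phi\big(|\hat f-f_\theta|/2\big)\,d\mu\le e(\theta):=16r(\theta)+\tfrac12\phi(1)e^{-T/64}\quad\text{for all }\theta .
$$

The choice $\phi(u)=u^p$ gives estimation in $L_p$. For $\phi(u)=(u-\sigma)_+$, we have $u\le8\phi(u/4)$ whenever $u>8\sigma$. By (3.1) and convexity, the plug-in rule then has regret at most

$$
8\sigma\,\mu(0<|\Delta|\le8\sigma)+4\{e(\theta)+e(\theta')\}.
$$

Under a margin condition with exponent $\kappa$, the first term is $O(\sigma^{1+\kappa})$.

The hypothesis of Theorem 1 can also be weakened considerably. Tossing a coin has regret $\|\Delta\|_1/2$. It is enough that a procedure remove a fixed fraction $\gamma$ of this amount.

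**Theorem 3.** *Suppose Conditions C1–C2 hold, $\gamma\in(0,1]$ and $\eta\in(0,1/4]$. Suppose a hard procedure based on a paired sample of size $n$ satisfies*

$$
\mathrm{Reg}(\theta,\theta')\le(1-\gamma)\|\Delta\|_1/2+\{r(\theta)+r(\theta')\}/2\quad\text{for all }\theta,\theta' .
$$

*If $T\ge28\gamma^{-2}\log^2(2/\eta)$, then some estimator based on a sample of size $Tn$ satisfies $E_\theta\|\hat f-f_\theta\|_1\le4r(\theta)/\gamma+\eta$ for all $\theta$.*

Together with (3.1), Theorem 3 turns a weak procedure into a nearly optimal one. Unlike classical boosting (Schapire, 1990), it requires no guarantee under reweighted covariate distributions.

### 3.3 Multicategory Treatments

Corollary 1 lets the treatments vary freely. In angle-based learning, one instead models all treatment contrasts jointly and leaves the main effect unspecified. To cover this case, let $\boldsymbol f_\theta$ take values in $[0,1]^k$, and measure error by the seminorm

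$$
\|u\|=\max_ju_j-\min_ju_j ,
$$

which ignores the main effect. A hard procedure now maps a paired sample to a rule $\hat d:\mathcal X\to\{1,\dots,k\}$. With $\boldsymbol\Delta=\boldsymbol f_\theta-\boldsymbol f_{\theta'}$, its regret is

$$
\mathrm{Reg}(\theta,\theta')=E\int\big\{\max_j\Delta_j(x)-\Delta_{\hat d(x)}(x)\big\}\,d\mu(x).
$$

The procedure reports only one treatment for each patient. Nevertheless, its success implies that all contrasts can be estimated.

**Theorem 4.** *There is a universal constant $C$ with the following property. Suppose Conditions C1–C2 hold and $\eta\in(0,1/16]$. Suppose a hard procedure based on a paired sample of size $n$ satisfies $\mathrm{Reg}(\theta,\theta')\le\{r(\theta)+r(\theta')\}/2$ for all $\theta,\theta'$. If*

$$
T\ge C\{\log(1/\eta)+k\log\log(1/\eta)\},
$$

*then some estimator based on a sample of size $Tn$ satisfies $E_\theta\int\|\hat{\boldsymbol f}-\boldsymbol f_\theta\|\,d\mu\le Cr(\theta)+\eta$ for all $\theta$.*

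The constant given by our proof is very large, and we have not tried to reduce it.

Consider now a trial with known $\mu$, known assignment probabilities, and rewards in $[0,1]$. The contrast is the vector $(R(x,1),\dots,R(x,k))$ with its average subtracted from each coordinate. For a class $\mathcal G$ of contrasts, let $H_n(\mathcal G)$ be the minimax regret over all reward distributions with contrast in $\mathcal G$. Let $S_n(\mathcal G)$ be the corresponding minimax risk for the contrast, under the loss of Theorem 4.

**Corollary 3.** *For every class $\mathcal G$, with $T$ as in Theorem 4,*

$$
H_n(\mathcal G)\le S_n(\mathcal G)\qquad\text{and}\qquad S_{Tn}(\mathcal G)\le2C\,H_n\{(\mathcal G-\mathcal G)/2\}+\eta .
$$

Some enlargement of $\mathcal G$ is necessary. A class in which treatment 1 is always best has zero regret, however rich it is.

### 3.4 Sharpness of the Bounds

The next theorem shows that hard learning does have an advantage, of essentially the size allowed above. Its first model is a simple one, in which the responders to each treatment form an interval of biomarker values.

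**Theorem 5.**

*(a) Let $X$ be uniform on $[0,1]$, and let $R$ be binary with mean $1/4+I(x\in\theta)/2$, where $\theta$ is any interval. An equally randomized two-treatment trial with $n$ patients can attain regret $O(1/n)$, uniformly in $\theta,\theta'$. However, $S_N\ge\log N/(8N)$ for all large $N$.*

*(b) There is a model in which a procedure that uses no data has regret at most $1/4$, while $S_N\ge1/2$ for every $N$.*

*(c) For all large $k$, there is a model as in Section 3.3 in which regret $2(7/8)^n$ is attainable, while every estimator based on at most $k/200$ observations has maximal risk at least $1/2$.*

By (a), an estimation error of the order of the regret bound requires $T$ to be of order $\log n$. Hence the logarithm in Theorems 1 and 4 is necessary. By (b), the constant 2 in Theorem 1 cannot be lowered for any $T$. By (c), the multiplier in Theorem 4 must grow linearly in $k$.

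Finally, the advantage can be unlimited when the covariate distribution is unknown.

**Proposition 1.** *For every $\epsilon\in(0,1/2)$, there are an outcome model and a family of covariate distributions with the following properties. One hard procedure has regret at most $\epsilon+e^{-n/8}$ throughout. Every estimator that is not told $\mu$ has maximal $L_1(\mu)$ risk at least $1/4$, at every sample size.*

## 4. Discussion

Our results compare the information needed for two tasks. The estimators come from a minimax argument and need not be efficiently computable. In particular, the results do not rank specific algorithms, such as the soft and hard losses in the simulations of Zhang et al. (2020).

They do show where a large advantage of direct learning must come from. Irregular rewards alone cannot produce one. It can come from computation, from a restricted class of rules, or from an unknown covariate distribution. It can also come from assumptions that are lost on taking differences, such as a margin condition or a simple optimal boundary. We do not know whether the squared logarithm in Theorem 3 or the iterated logarithm in Theorem 4 is necessary.

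## 5. Technical Proofs of Theorems

We challenge the hard procedure with two independent draws from the current posterior. If it ranks them correctly, a further sample must change the posterior substantially, and this cannot happen many times. Arguments that reveal data until a posterior stabilizes are familiar in information theory; see Montanari (2008). Inequality (5.1) below is a discrete form of the Hellinger process method (Jacod and Shiryaev, 2003, Chapter IV).

We begin with a standard reduction to finite priors.

**Lemma 1.** *Consider the risk $E_\theta\int\psi(\hat{\boldsymbol f}-\boldsymbol f_\theta)\,d\mu$ at a fixed sample size, where $\psi$ is continuous and convex on $[-1,1]^k$, $k\ge1$. Suppose that for every finitely supported prior $\pi$, some $[0,1]^k$-valued estimator has Bayes risk at most $\sum_\theta\pi(\theta)b(\theta)$. Then one estimator has risk at most $b(\theta)$ for every $\theta$.*

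**Proof of Lemma 1:** By C2, the laws of the sample are dominated by one probability measure $Q$. The $[0,1]^k$-valued estimators form a convex, weakly compact subset of $L_2(Q\otimes\mu;\mathbb R^k)$. On this set each risk is convex, and it is norm continuous by bounded convergence. Hence it is weakly lower semicontinuous.

Fix a finite $\Theta_0\subset\Theta$, and consider $\sum_{\theta\in\Theta_0}\pi(\theta)\{\text{risk at }\theta-b(\theta)\}$. This is linear in $\pi$, and convex and lower semicontinuous on a compact convex set of estimators. By Sion (1958), the minimum over estimators and the maximum over $\pi$ can be exchanged. Thus some estimator meets all the bounds on $\Theta_0$. The sets of such estimators are weakly closed and have the finite intersection property as $\Theta_0$ varies, so they have a common element. □

**The posterior pair.** Fix a finitely supported prior $\pi$, and put $\bar r=\sum_\theta\pi(\theta)r(\theta)$. Draw $\theta\sim\pi$, then independent samples $D_1,D_2,\dots$ of size $n$ from $\theta$, and an independent $X_0\sim\mu$. Let $\mathcal F_t=\sigma(X_0,D_1,\dots,D_t)$. Write $E_t$ for expectation given $\mathcal F_t$, and $\pi_t$ for the posterior of $\theta$.

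For a fixed $t$, draw $\theta'\sim\pi_t$ using fresh randomness. Generate a sample $D'_{t+1}$ from $\theta'$ at the design points $\boldsymbol Z$ of $D_{t+1}$, and apply the hard procedure to $(D_{t+1},D'_{t+1})$. Let $\pi'_{t+1}$ be the Bayes update of $\pi_t$ by $D'_{t+1}$. Put $U=f_\theta(X_0)$ and $U'=f_{\theta'}(X_0)$. We use three facts.

(F1) Both $\theta$ and $\theta'$ have law $\pi$. Given them, $(D_{t+1},D'_{t+1})$ is a paired sample and $X_0$ is an independent draw from $\mu$. Hence the assumed bounds can be averaged, with $\{r(\theta)+r(\theta')\}/2$ replaced by $\bar r$.

(F2) Given $\mathcal F_t$, $D_{t+1}$ and $D'_{t+1}$, the pair $(\theta,\theta')$ has law $\pi_{t+1}\otimes\pi'_{t+1}$, because the likelihood factorizes.

(F3) Given $\mathcal F_t$ and $\boldsymbol Z$, the measures $\pi_{t+1}$ and $\pi'_{t+1}$ are i.i.d. with mean $\pi_t$, because $\boldsymbol Z$ is ancillary by C1.

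For scalar rewards, fix $a\in\mathbb R$ and $\sigma\in[0,1)$, and define

$$
p_t=\mathrm{pr}(U\le a\mid\mathcal F_t),\quad q_t=\mathrm{pr}(U>a+\sigma\mid\mathcal F_t),\quad v_t=p_tq_t,\quad w_t=\min(p_t,q_t).
$$

Both $v_t$ and $w_t$ vanish unless $0\le a<1-\sigma$. Define $p'_{t+1}$ and $q'_{t+1}$ from $\pi'_{t+1}$ in the same way, and put

$$
\alpha=p_{t+1}q'_{t+1},\qquad\beta=p'_{t+1}q_{t+1},\qquad\tau_t=E_t|\alpha-\beta|/(2v_t),
$$

with $\tau_t=0$ if $v_t=0$.

**Lemma 2.** *We have $0\le\tau_t\le1$, and for all $t$, $T$ and $z\ge0$,*

$$
E_t\sqrt{v_{t+1}}\le\sqrt{v_t}\,e^{-\tau_t^2/4}, \tag{5.1}
$$

$$
E\Big\{w_T\,I\Big(\sum_{t<T}\tau_t^2\ge z\Big)\Big\}\le\tfrac12e^{-z/4}, \tag{5.2}
$$

$$
\int E\{v_t(1-\tau_t)\}\,da\le E\{L(X_0)-\sigma\}_+ . \tag{5.3}
$$

**Proof of Lemma 2:** By (F3), $E_t\alpha=E_t\beta=v_t$, so $\tau_t\le1$. The vector $(|\alpha-\beta|,2\sqrt{\alpha\beta})$ has Euclidean length $\alpha+\beta$. Its conditional mean therefore has length at most $2v_t$, which gives

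$$
E_t\sqrt{\alpha\beta}\le v_t(1-\tau_t^2)^{1/2}.
$$

On the other hand, (F3) and Jensen's inequality give

$$
E_t\sqrt{\alpha\beta}=E_t\big[\{E(\sqrt{v_{t+1}}\mid\mathcal F_t,\boldsymbol Z)\}^2\big]\ge(E_t\sqrt{v_{t+1}})^2 .
$$

This proves (5.1). Consequently, $\sqrt{v_t}\exp(\sum_{s<t}\tau_s^2/4)$ is a supermartingale whose initial value is at most $1/2$. Since $w_T\le\sqrt{v_T}$, we obtain (5.2).

If the procedure recommends treatment 1 at $X_0$, then

$$
\{L(X_0)-\sigma\}_+=(U'-U-\sigma)_+=\int I(U\le a,\ U'>a+\sigma)\,da .
$$

By (F2), its conditional mean is $\int\alpha\,da$. For treatment 2, the conditional mean is $\int\beta\,da$. Both are at least $\int\min(\alpha,\beta)\,da$, and $E_t\min(\alpha,\beta)=v_t(1-\tau_t)$. This proves (5.3). □

In the next three proofs, the Bayes estimator is a median $\hat U\in[0,1]$ of $U$ given $\mathcal F_T$. It satisfies

$$
E_T(|U-\hat U|-2\sigma)_+\le\int\min\{\mathrm{pr}(U\le a\mid\mathcal F_T),\ \mathrm{pr}(U>a+2\sigma\mid\mathcal F_T)\}\,da . \tag{5.4}
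$$

Indeed, the left side is the integral of the second probability over $a\ge\hat U$, plus the integral of the first over $a<\hat U-2\sigma$. On each range, the probability being integrated is at most $1/2$ and the other is at least $1/2$.

**Proof of Theorem 1:** Take $\sigma=0$. Then $v_t=p_t(1-p_t)$ is a supermartingale, and $w_T\le2v_T$. Let $\bar\tau=T^{-1}\sum_{t<T}\tau_t$.

If $\bar\tau>\delta$, then $\sum_{t<T}\tau_t^2\ge T\delta^2$, and (5.2) applies. Otherwise, $w_T\le2v_T(1-\bar\tau)/(1-\delta)$. Since $1-\tau_t$ is nonnegative and $\mathcal F_t$-measurable, $E\{v_T(1-\tau_t)\}\le E\{v_t(1-\tau_t)\}$. Hence

$$
Ew_T\le\frac{2}{(1-\delta)T}\sum_{t<T}E\{v_t(1-\tau_t)\}+\frac12e^{-T\delta^2/4}.
$$

Integrate over $a\in[0,1]$, and use (5.3), (5.4) and (F1). We obtain

$$
E|U-\hat U|\le\frac{2\bar r}{1-\delta}+\frac12e^{-T\delta^2/4}.
$$

The theorem follows from Lemma 1. ■

**Proof of Corollary 1:** Let treatment 1 follow $\theta$, and let all other treatments follow $\theta'$. Any trial with $n$ patients can then be simulated from a paired sample of size $n$. Apply Theorem 1 with $\delta=1/2$ and a constant $r$ decreasing to $H_{n,k}$.

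For the second inequality, assign $n$ patients to each treatment and recommend the largest estimate. The shortfall is at most the sum of the $k$ absolute errors. ■

**Proof of Corollary 2:** An estimator may replace each reward $R$ by a Bernoulli variable with mean $R$. It therefore suffices to consider binary rewards, for which C2 holds. Take $Z=X$ and $Y=(A,R)$, and let $\ell_\theta$ be the log ratio.

From a paired observation, form the patient record $(X,A,RR'I\{A'\ne A\})$. Its mean rewards under the two treatments are

$$
R_\theta(x,1)R_{\theta'}(x,2)/2\qquad\text{and}\qquad R_\theta(x,2)R_{\theta'}(x,1)/2 .
$$

Both are at least $b^2/2$, and their log ratio is $\ell_\theta-\ell_{\theta'}$. Their difference has the same sign as $\ell_\theta-\ell_{\theta'}$, and its absolute value is at least $b^2|\ell_\theta-\ell_{\theta'}|/2$.

Put $B=\log(1/b)$ and $f_\theta=1/2+\ell_\theta/(2B)$. Applied to these records, the given procedure satisfies the hypothesis of Theorem 1 with $r=\epsilon/(Bb^2)$. Take $\delta=1/2$ and multiply the resulting bound by $2B$. ■

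**Proof of Theorem 2:** Fix $\sigma$. Let $\mathcal T_a$ be the set of $t<T$ with $p_t+q_t\ge1/2$, and let $\mathcal E_a$ be the event $|\mathcal T_a|\ge T/2$. On $\mathcal E_a$, either $\sum_{t\in\mathcal T_a}(1-\tau_t)\ge T/4$, or $\sum_{t<T}\tau_t\ge T/4$. In the second case, $\sum_{t<T}\tau_t^2\ge T/16$.

The process $w_t$ is a supermartingale, the event $\{t\in\mathcal T_a\}$ belongs to $\mathcal F_t$, and $w_t\le4v_t$ on that event. Hence, by (5.2),

$$
E\{w_TI(\mathcal E_a)\}\le\frac{16}{T}\sum_{t<T}E\{v_t(1-\tau_t)\}+\frac12e^{-T/64}. \tag{5.5}
$$

At each time, one of the disjoint intervals $(a,a+\sigma]$ and $(a+\sigma,a+2\sigma]$ has posterior probability at most $1/2$. Therefore $\mathcal E_a$ or $\mathcal E_{a+\sigma}$ occurs. Showing the dependence of $w_T$ on $a$, the integrand in (5.4) is thus at most

$$
w_T(a)I(\mathcal E_a)+w_T(a+\sigma)I(\mathcal E_{a+\sigma}).
$$

Integrate (5.5) over $a\in[0,1-\sigma)$, and divide (5.4) by 2. This gives

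$$
E(|U-\hat U|/2-\sigma)_+\le\frac{16}{T}\sum_{t<T}\int E\{v_t(1-\tau_t)\}\,da+\frac{1-\sigma}{2}e^{-T/64}.
$$

By convexity, $\phi(u)=\int(u-\sigma)_+\,\lambda(d\sigma)$ for a measure $\lambda$ on $[0,1)$. Integrate the last display against $\lambda$, and use (5.3) and (F1). We obtain $E\phi(|U-\hat U|/2)\le16\bar r+\phi(1)e^{-T/64}/2$, and Lemma 1 applies. ■

**Proof of Theorem 3:** Take $\sigma=0$, and let $\bar E$ denote expectation followed by integration over $a\in[0,1]$. The sequence $V_t=\bar Ev_t$ is nonincreasing, and $E|U-U'|=2V_t$. By (5.3) and (F1),

$$
\bar E(v_t\tau_t)\ge\gamma V_t-\bar r .
$$

Put $B=\log(2/\eta)\ge2$, and suppose that $V_T>\max(2\bar r/\gamma,e^{-B})$. Then for $t<T$, the Cauchy–Schwarz inequality gives $\bar E(v_t\tau_t^2)\ge\gamma^2V_t/4$. By Hölder's inequality and (5.1),

$$
E_tv_{t+1}^{1-1/B}\le(E_tv_{t+1})^{1-2/B}(E_t\sqrt{v_{t+1}})^{2/B}\le v_t^{1-1/B}\Big(1-\frac{2\tau_t^2}{5B}\Big),
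$$

where we used $e^{-x}\le1-4x/5$ on $[0,1/4]$.

Let $\Phi_t=\bar Ev_t^{1-1/B}$. By Jensen's inequality, $V_t\le\Phi_t\le V_t^{1-1/B}\le eV_t$. Therefore

$$
\Phi_t-\Phi_{t+1}\ge\frac{\gamma^2V_t}{10B}\ge\frac{\gamma^2\Phi_t}{10eB}.
$$

It follows that $V_T\le\exp\{-T\gamma^2/(10eB)\}\le e^{-B}$, a contradiction. Hence $E|U-\hat U|\le2V_T\le4\bar r/\gamma+\eta$, and Lemma 1 applies. ■

**Proof of Theorem 4:** A correct recommendation need not reveal anything about a given contrast, so thresholds cannot be treated separately. Instead, we show that each new sample either locates $U$ or greatly increases the posterior probability of its true value.

For a finitely supported nonnegative measure $\omega$ on $\mathbb R^k\times\mathbb R^k$, define

$$
G(\omega)=\int\|u-v\|\,d\omega-\Big\|\int(u-v)\,d\omega\Big\| .
$$

By the triangle inequality, $G$ is nonnegative and superadditive. Hence it is monotone in $\omega$.

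**Lemma 3.** *Let $p$ be a finitely supported distribution on $\mathbb R^k$, and let $q,q'$ be i.i.d. random distributions with mean $p$. Put $V=\sum_up(u)\|u\|$ and $g=EG(q\otimes q')$. For $\Lambda\ge1$, let $\tilde q(u)=q(u)I\{q(u)\le\Lambda p(u)\}$. Then*

$$
E\min_b\sum_u\tilde q(u)\|u-b\|\le3\Lambda^4\sqrt{Vg}+5V/\Lambda ,
$$

*where $b$ ranges over $0$ and the support of $p$.*

**Proof of Lemma 3:** We may assume $V>0$. Let $m,m'$ be the means of $q,q'$, and let $0\le\nu\le\min(q,q')$. Both $\nu\otimes\nu$ and $(\nu\otimes q'+q\otimes\nu)/2$ are at most $q\otimes q'$.

Under the first measure, $u-v$ integrates to zero. Under the second, it integrates to $\sum_u\nu(u)(m-m')/2$, while $\|u-v\|$ integrates to at least $\sum_u\nu(u)(\|u-m\|+\|u-m'\|)/2$. Monotonicity gives

$$
G(q\otimes q')\ge\sum_{u,v}\nu(u)\nu(v)\|u-v\|, \tag{5.6}
$$

$$
G(q\otimes q')\ge\sum_u\nu(u)(\|u\|-\|m\|-\|m'\|). \tag{5.7}
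$$

Take $\nu=\tilde q\tilde q'/(\Lambda p)$ in (5.6), where $\tilde q'$ is defined from $q'$. By independence and the Cauchy–Schwarz inequality,

$$
g\ge\sum_{u,v}\frac{[E\{\tilde q(u)\tilde q(v)\}]^2}{\Lambda^2p(u)p(v)}\|u-v\|
\ge\frac{\{E\sum_{u,v}\tilde q(u)\tilde q(v)\|u-v\|\}^2}{2\Lambda^2V}.
$$

When $\tilde q$ has total mass at least $\Lambda^{-3}$, bound the minimum over $b$ by the average with weights proportional to $\tilde q(b)$. This event contributes at most $\Lambda^4\sqrt{2Vg}$.

On the complementary event, take $b=0$. The points with $\|u\|\le\Lambda^2V$ contribute at most $V/\Lambda$. Since $E\|m\|\le V$, the event $\|m\|>\Lambda^2V/4$ has probability at most $4\Lambda^{-2}$. Because $\tilde q\le\Lambda p$, it contributes at most $4V/\Lambda$. What remains is at most $W=E\sum_u\hat q(u)\|u\|$, where

$$
\hat q(u)=\tilde q(u)\,I(\|u\|>\Lambda^2V,\ \|m\|\le\Lambda^2V/4).
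$$

Taking $\nu=\hat q\hat q'/(\Lambda p)$ in (5.7), we find

$$
g\ge\frac1{2\Lambda}\sum_u\frac{\{E\hat q(u)\}^2}{p(u)}\|u\|\ge\frac{W^2}{2\Lambda V}.
$$

Thus $W\le\sqrt{2\Lambda Vg}$. Adding the four contributions proves the lemma. □

We return to the theorem, with $U=\boldsymbol f_\theta(X_0)$. Put $\rho=\max(\bar r,\eta)$ and $V_t=E\|U-E_tU\|$. Let $Q_{t+1},Q'_{t+1}$ be the laws of $U,U'$ under $\pi_{t+1},\pi'_{t+1}$, with means $m,m'$. By (F1) and (F2),

$$
E\{\max_j(U-U')_j-\max_j(m-m')_j\}\le\bar r .
$$

By symmetry, the same holds with primed and unprimed variables exchanged. Adding the two inequalities gives

$$
EG(Q_{t+1}\otimes Q'_{t+1})\le2\rho\quad\text{for every }t. \tag{5.8}
$$

**Lemma 4.** *Suppose $\Lambda\ge2^{17}$ and $V_s\le\Lambda^{10}\rho$. Put*

$$
M=\{4\Lambda^{10}\log(2/\eta)\}^k,\qquad N=\lceil8\log(M/\eta)/\log\Lambda\rceil .
$$

*Then $V_{s+N}\le\Lambda^{9.5}\rho$.*

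**Proof of Lemma 4:** We first discretize $U$. Let $c=E_sU$. Subtract the smallest coordinate of $U-c$ from all its coordinates, which gives a vector in $[0,2]^k$. Round each coordinate down to the grid $\{0\}\cup\{\rho(1+\Lambda^{-10})^i:i\ge0\}$, and call the result $\tilde U$. Then $\tilde U$ takes at most $M$ values, and

$$
E\|\tilde U\|\le V_s\le\Lambda^{10}\rho,\qquad E\|U-c-\tilde U\|\le\rho+\Lambda^{-10}V_s\le2\rho . \tag{5.9}
$$

For $t\ge s$, let $P_t$ be the conditional law of $\tilde U$ given $\mathcal F_t$. Apply the same rounding to $U'$, and let $P'_{t+1}$ be its law under $\pi'_{t+1}$. By (5.9), rounding changes the expectation of each of the two terms of $G$ by at most $4\rho$. Hence (5.8) gives $EG(P_{t+1}\otimes P'_{t+1})\le10\rho$.

For $s<t\le s+N$, put $K_t=P_t(\tilde U)/P_{t-1}(\tilde U)$. By (F3), Lemma 3 applies conditionally on $\mathcal F_{t-1}$ and the design points of $D_t$. Let $b_t$ be the minimizer in that lemma, which is $\mathcal F_t$-measurable. Taking expectations and using the Cauchy–Schwarz inequality,

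$$
E\{\|\tilde U-b_t\|\,I(K_t\le\Lambda)\}\le3\Lambda^4(10\Lambda^{10}\rho^2)^{1/2}+5\Lambda^9\rho\le15\Lambda^9\rho . \tag{5.10}
$$

Next, we bound the number $J$ of these times at which $K_t>\Lambda$. Given $\mathcal F_{t-1}$ and $\tilde U=u$, the sample $D_t$ has density $P_t(u)/P_{t-1}(u)$ with respect to its law given $\mathcal F_{t-1}$. Hence $E(K_t^{-1}\mid\mathcal F_{t-1},\tilde U)\le1$. Moreover,

$$
\Lambda^J\le\prod_t\max(1,K_t)\le\frac1{P_s(\tilde U)}\prod_t(1+K_t^{-1}),
$$

because $\prod_tK_t\le1/P_s(\tilde U)$. Since $E\{1/P_s(\tilde U)\}\le M$, we get $E\Lambda^J\le M2^N$. Therefore

$$
\mathrm{pr}(J\ge N/4)\le M(2\Lambda^{-1/4})^N\le M\Lambda^{-N/8}\le\eta .
$$

Finally, we combine the $b_t$ by the usual median rule for metric spaces; see, for example, Hsu and Sabato (2016). For a point $u$, let $h(u)$ be the $(\lfloor N/2\rfloor+1)$th smallest of the numbers $\|u-b_t\|$. Let $b^*$ minimize $h$ among the $b_t$.

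Any $b_t$ within $h(\tilde U)$ of $\tilde U$ has $h(b_t)\le2h(\tilde U)$. Since two strict majorities intersect, $\|\tilde U-b^*\|\le3h(\tilde U)$. At least $N/2$ indices satisfy $\|\tilde U-b_t\|\ge h(\tilde U)$. If $J<N/4$, at least $N/4$ of them have $K_t\le\Lambda$, and so

$$
\|\tilde U-b^*\|\le\frac{12}{N}\sum_t\|\tilde U-b_t\|\,I(K_t\le\Lambda).
$$

In every case, $\|\tilde U-b^*\|\le4$. By (5.9) and (5.10),

$$
E\|U-c-b^*\|\le180\Lambda^9\rho+4\eta+2\rho\le181\Lambda^9\rho .
$$

By the triangle and Jensen inequalities, the risk of the posterior mean is at most twice that of any estimator. Thus $V_{s+N}\le362\Lambda^9\rho\le\Lambda^{9.5}\rho$. □

To finish, let $\Lambda_0=(2/\eta)^{1/10}$ and $\Lambda_{i+1}=\Lambda_i^{0.95}$. Then $V_0\le2\le\Lambda_0^{10}\rho$. Apply Lemma 4 successively as long as $\Lambda_i\ge2^{17}$. There are $O\{\log\log(1/\eta)\}$ such stages, and over them the geometric sum $\sum_i1/\log\Lambda_i$ is at most 2. Stage $i$ uses at most

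$$
1+80k+\frac{8[k\log\{4\log(2/\eta)\}+\log(1/\eta)]}{\log\Lambda_i}
$$

samples of size $n$. The total is $O\{\log(1/\eta)+k\log\log(1/\eta)\}$, and it does not depend on the prior. At the end, the Bayes risk is at most $2^{170}(\bar r+\eta)$. Replace $\eta$ by $2^{-170}\eta$ and apply Lemma 1. ■

**Proof of Corollary 3:** The shortfall of a plug-in rule is at most the seminorm of its estimation error, which gives the first inequality.

For the second, reduce to binary rewards as in Corollary 2. Take $Z=(X,A)$ and $Y=R$, and let $\boldsymbol f_\theta$ be the vector of mean rewards. The reward $(1+R-R')/2$ lies in $[0,1]$, and its contrast belongs to $(\mathcal G-\mathcal G)/2$. Hence Theorem 4 applies with any constant $r>2H_n\{(\mathcal G-\mathcal G)/2\}$. ■

**Proof of Theorem 5:** We use Fano's inequality in the following form. If $\theta$ is uniform on $M$ points and has mutual information $\mathcal I$ with the data, then any guess of $\theta$ is wrong with probability at least $1-(\mathcal I+\log2)/\log M$.

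(a) Put $\xi_i=2R_i$ if $A_i=1$, and $\xi_i=-2R_i$ otherwise, so that $E(\xi_i\mid X_i)=\Delta(X_i)$. For a point $x$ and $j\ge0$, define

$$
M_j=2^{-j-1}\sum_{i=1}^n\xi_iI(|X_i-x|\le2^j/n).
$$

Its mean is the average of $\Delta$ over the window, with $\Delta=0$ outside $[0,1]$. The sum has variance at most $2^{j+3}$, and its centered terms are bounded by 4. Bernstein's inequality gives

$$
\mathrm{pr}(|M_j-EM_j|\ge1/8)\le2\exp(-2^j/300).
$$

Take the largest $j$ with $|M_j|\ge3/8$, and recommend treatment 1 at $x$ exactly when $M_j>0$. If there is no such $j$, choose arbitrarily.

Suppose $x\in\theta\setminus\theta'$, and let $x$ be at distance $u/n$ from the nearest of the four endpoints, with $u\ge1$. The interval $\theta'$ lies on one side of $x$, so $EM_j\ge-1/4$ for all $j$. For $j_0=\lfloor\log_2u\rfloor$, we have $EM_{j_0}=1/2$. A mistake therefore requires $|M_j-EM_j|\ge1/8$ for some $j\ge j_0$, which has probability $O(e^{-u/600})$. The case $x\in\theta'\setminus\theta$ is symmetric, and $\Delta=0$ elsewhere. Integrating over $x$ gives regret $O(1/n)$.

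The lower bound is the familiar cost of an unknown location; compare Arias-Castro et al. (2005). Take $\lfloor1/\ell\rfloor$ disjoint intervals of length $\ell=\log N/(2N)$. Their reward functions are at $L_1$ distance $\ell$ from each other. For each interval, the Kullback–Leibler divergence of the sample from the model with constant mean $1/4$ is $N\ell\log(3)/2<0.28\log N$. This bounds the mutual information. For large $N$, the interval nearest to any estimate is wrong with probability at least $1/2$. Hence $S_N\ge\ell/4$.

(b) Let $X$ be an infinite sequence of fair bits, let $\Theta=\mathbb N$, and let $R=f_\theta(X)=X_\theta$. Tossing a coin has regret at most $1/4$. Under the uniform prior on $\{1,\dots,M\}$, the posterior is uniform on the coordinates that agree with all $N$ observed rewards. Their number tends to infinity in probability as $M\to\infty$. At a new covariate these coordinates are independent fair bits, so the Bayes risk tends to $1/2$.

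(c) Draw $M=\lfloor e^{k/64}\rfloor$ independent uniform vectors from $\{0,1\}^k$. By Hoeffding's inequality, a given ordered pair has fewer than $k/8$ coordinates with $\theta_j=1$ and $\theta'_j=0$ with probability at most $e^{-k/32}$. Hence there is a set $\Theta$ of $M$ vectors in which every ordered pair of distinct members has at least $k/8$ such coordinates.

Let $\mathcal X$ be a single point, let $Z$ be uniform on $\{1,\dots,k\}$, and put $Y=\theta_Z$ and $\boldsymbol f_\theta=\theta$. Recommend any treatment for which $Y-Y'=1$ was observed, if there is one. The regret is at most $2(7/8)^n$.

On the other hand, $\|\theta-\theta'\|=2$ for distinct members, and $N$ observations carry information at most $N\log2$. If $N\le k/200$ and $k$ is large, the member nearest to any estimate is wrong with probability at least $1/2$. The loss is then at least 1. ■

**Proof of Proposition 1:** Let $\mathcal X=\{0,1/2,1\}^{\mathbb N}$, $\Theta=\mathbb N$, and $R=f_\theta(X)=X_\theta$. Under $\mu_i$, the coordinates are independent and coordinate $i$ is uniform on $\{1/2,1\}$. Every other coordinate is 0 with probability $1-\epsilon$, and is otherwise uniform on $\{1/2,1\}$.

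Give all patients the treatment with the larger sample mean. If $\theta=\theta'$, the regret is zero. If neither equals $i$, it is at most $\epsilon$. If exactly one equals $i$, Hoeffding's inequality shows that this treatment is chosen with probability at least $1-e^{-n/8}$, and choosing it costs at most $\epsilon$.

For the lower bound, let $\theta=i$ be uniform on $\{1,\dots,M\}$, and let $X_0\sim\mu_i$ be a new covariate. Given the sample and $X_0$, the posterior is uniform on the coordinates that agree with all observed rewards and are nonzero at $X_0$. As $M\to\infty$, the fraction of them that equal 1 at $X_0$ tends to $1/2$ in probability. The Bayes risk therefore tends to $1/4$. ■

## References

Arias-Castro, E., Donoho, D. L., and Huo, X. (2005). Near-optimal Detection of Geometric Objects by Fast Multiscale Methods. *IEEE Transactions on Information Theory* **51,** 2402–2425.

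Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast Learning Rates for Plug-in Classifiers. *Annals of Statistics* **35,** 608–633.

Casacuberta, S. and Hardt, M. (2026). Good Allocations from Bad Estimates. arXiv:2601.05597.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing Rates of Convergence, II. *Annals of Statistics* **19,** 633–667.

Hsu, D. and Sabato, S. (2016). Loss Minimization and Parameter Estimation with Heavy Tails. *Journal of Machine Learning Research* **17**(18), 1–40.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*. Springer, 2nd edition.

Koch, B., Chou, W., Bibaut, A., and Kallus, N. (2026). Policy Learning with Weak Signals. arXiv:2610.10167.

Langford, J. and Zadrozny, B. (2005). Estimating Class Membership Probabilities Using Classifier Learners. In *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics*.

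Liu, Y., Zhang, H. H., and Wu, Y. (2011). Hard or Soft Classification? Large-margin Unified Machines. *Journal of the American Statistical Association* **106,** 166–177.

Montanari, A. (2008). Estimating Random Variables from Random Sparse Observations. *European Transactions on Telecommunications* **19,** 385–403.

Qian, M. and Murphy, S. A. (2011). Performance Guarantees for Individualized Treatment Rules. *Annals of Statistics* **39,** 1180–1210.

Schapire, R. E. (1990). The Strength of Weak Learnability. *Machine Learning* **5,** 197–227.

Sion, M. (1958). On General Minimax Theorems. *Pacific Journal of Mathematics* **8,** 171–176.

Vapnik, V. N. (1998). *Statistical Learning Theory*. Wiley.

Wang, J., Shen, X., and Liu, Y. (2008). Probability Estimation for Large-margin Classifiers. *Biometrika* **95,** 149–167.

Yang, Y. (1999). Minimax Nonparametric Classification, Part I: Rates of Convergence. *IEEE Transactions on Information Theory* **45,** 2271–2284.

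Yata, K. (2023). Optimal Decision Rules under Partial Identification. arXiv:2111.04926.

Zhang, C., Chen, J., Fu, H., He, X., Zhao, Y.-Q., and Liu, Y. (2020). Multicategory Outcome Weighted Margin-based Learning for Estimating Individualized Treatment Rules (with Supplementary Materials). *Statistica Sinica* **30,** 1857–1879.

Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. (2012). Estimating Individualized Treatment Rules Using Outcome Weighted Learning. *Journal of the American Statistical Association* **107,** 1106–1118.
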